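# Cross-validated Targeted Maximum Likelihood Estimation with Noisy Initial Estimators: Efficiency under a Hilbert–Schmidt Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cross-validated targeted maximum likelihood estimator (CV-TMLE) of Zheng and van der Laan (2010) is efficient when its initial estimator is consistent and a second order remainder is negligible. For a general parameter, this asks that the error $e$ of the initial estimator satisfy $\langle e,e\rangle=o_P(n^{-1/2})$. We give the sample splits signed weights and prove that it is then enough for $\langle e_1,e_2\rangle$ to be $o(n^{-1/2})$ in root mean square, where $e_1,e_2$ are the errors of two independent fits. The theorem covers every parameter whose efficient influence curve is sufficiently smooth in the nuisance functions, and every bounded learner. The learner need not be consistent.

More precisely, take $N$ fits of a learner with bias $b$ and covariance operator $\Sigma$. For analytic parameters the second order remainder is replaced by a term of order $b^2+\|\Sigma\|_{\rm HS}/N+e^{-cN}$. We prove that no procedure with access to $N$ fits can improve on these terms, apart from constants and the value of $c$. In particular, order $\log n$ fits are sufficient and in general necessary. We apply the theorem to the additive causal effect and to nonlinear functionals of a regression, and verify its condition for honest forests and the nearest neighbor rule.

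## 1 Introduction.

Estimators of pathwise differentiable parameters are now routinely built from machine learning fits of nuisance functions. The supporting theory treats a fit as a fixed function at some distance from the truth, so noise is charged at the same price as systematic error. A learner that is nearly right on average but noisy, such as a deep tree, falls outside this theory.

Zheng and van der Laan (2010) combined targeted maximum likelihood estimation (van der Laan and Rubin, 2006) with $V$-fold sample splitting, and proved efficiency with no entropy condition on the initial estimator $\hat\eta$ of the nuisance $\eta_0$. What is left is a remainder of order $\|\hat\eta-\eta_0\|_2^2$, or a product of two errors for doubly robust parameters. The same remainder governs double machine learning (Chernozhukov et al., 2018). Given only one fit and a bound on its error, it cannot be improved (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

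If $b$ is the norm of the bias of $\hat\eta$ and $\Sigma$ is its covariance operator, the expected squared error is $b^2+\operatorname{tr}\Sigma$. We show that the trace can be replaced by the Hilbert–Schmidt norm. With a polylogarithmic number $N$ of fits on disjoint subsamples, our estimator satisfies

$$\hat\Psi-\psi_0=P_nD^*(P_0)+O_P\Big(b^2+\frac{\|\Sigma\|_{\rm HS}}N\Big)+o_P(n^{-1/2}).$$

Noise spread evenly over $\ell$ directions has $\|\Sigma\|_{\rm HS}=\operatorname{tr}\Sigma/\sqrt\ell$. The new remainder can therefore be negligible even when the mean squared error does not tend to zero.

Two lines of earlier work are closest. The first is double cross-fitting, which trains the two factors of a bilinear remainder on independent samples (Newey and Robins, 2018; McGrath and Mukherjee, 2022). McClean et al. (2024) analyze it for generic learners, in terms of biases and covariances, for the expected conditional covariance. That device relies on bilinearity. The second line estimates Taylor polynomials from independent estimates. Koltchinskii and Li (2023) do this for a known functional with computable derivatives. Their bound gives the root-$n$ rate when linear forms of the base estimator are root-$n$ consistent and its norm converges at a polynomial rate. Chang and Kuchibhotla (2026) develop a cross-fitted expansion for functionals of a Banach space mean. We owe the use of independent fits to these works.

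Our weights are those of the generalized jackknife (Schucany et al., 1971; Jiao and Han, 2020), or equivalently of the classical polarization formula. Corrections whose order grows with $n$ appear in Liu et al. (2017). Other ways past the second order remainder use a basis, kernel or function class in addition to the fits (Robins et al., 2008; van der Laan et al., 2021; Gu et al., 2026; Chernozhukov and Shi, 2026; and, for nonlinear functionals, arXiv:2612.28523).

To our knowledge, three things are new here. One Hilbert–Schmidt norm controls the remainder at all orders, for a general smooth parameter and an arbitrary bounded learner. No rate is required for the mean squared error. The resulting bound is minimax optimal, including its dependence on the number of fits.

Section 2 defines the estimator. Section 3 proves the main theorem and discusses its conditions. Section 4 gives applications, Section 5 proves the lower bound, and Section 6 concludes. The lemmas are proved in the Appendix.

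## 2 The TMLE using signed V-fold sample splitting.

We observe $n$ i.i.d. copies of $O\sim P_0$, with empirical distribution $P_n$. Write $Pf=\int f\,dP$ and $\|f\|_{P_0}^2=P_0f^2$. The parameter $\Psi$ is pathwise differentiable with canonical gradient $D^*(P)=D^*(Q,g)$, and $\psi_0=\Psi(P_0)$. We take $\Psi$ real valued. A vector parameter is treated one coordinate at a time.

We regard $\eta=(Q,g)$ as a function on a probability space $(\mathcal X,\mu)$ with values in a compact convex set $K\subset\mathbb R^q$. Typically $\mu$ is the unknown covariate distribution. After a rescaling, which affects only constants, $K$ has diameter at most one. Let $\|\cdot\|_p$ be the $L^p(\mu)$ norm and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\mu)$, assumed separable. Let $\mathcal N$ be a closed convex set of $K$-valued functions containing $\eta_0$. All maps below are assumed jointly measurable.

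Given $\eta$, let $\{Q_\epsilon:|\epsilon|\le1\}$ be the fluctuation through $Q$, and write

$$f_\epsilon(\eta)\equiv\Psi(Q_\epsilon)+D^*(Q_\epsilon,g)=\pi_\epsilon(\eta)+d_\epsilon(\eta).$$

Here $\pi_\epsilon$ is the plug-in term and $d_\epsilon$ is the part of the gradient whose equation is solved by targeting. In the basic case $\pi_\epsilon(\eta)$ is the constant $\Psi(Q_\epsilon)$. If a marginal distribution is estimated empirically, as in Section 2.1 of Zheng and van der Laan (2010), then $\pi_\epsilon(\eta)$ is the function of $O$ being averaged. In both cases $f_0(\eta_0)=\psi_0+D^*(P_0)$.

A *learner* is any algorithm, possibly randomized, with output in $\mathcal N$. Split the sample into $V\ge2$ equal folds, with empirical distributions $P^1_1,\dots,P^1_V$. Split each fold into $r$ equal pieces. There are $N=rV$ pieces of size $m=n/N$, which we take to be an integer. Run the learner separately on each piece, with independent randomization. Let $\hat\eta_v$ be the average of the $r$ fits from fold $v$, and let $\hat\eta_S=|S|^{-1}\sum_{v\in S}\hat\eta_v$.

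For a map $u$ from $\mathcal N$ to functions of $O$, define the signed cross-validated mean

$$\mathbb S_nu=\frac1V\sum_{v=1}^V\ \sum_{\emptyset\ne S\subset\{1,\dots,V\}\setminus\{v\}}w_S\,P^1_vu(\hat\eta_S),\qquad w_S=\frac{(-1)^{V-1-|S|}\,|S|^{V-1}}{(V-1)!}.$$

Let $\epsilon_n\in[-1,1]$ solve $\mathbb S_nd_\epsilon=0$, with $\epsilon_n=0$ if there is no solution. When $d_\epsilon$ is the score of a loss along the fluctuation, this is the stationarity equation of the signed cross-validated risk. The *signed CV-TMLE* is

$$\hat\Psi=\mathbb S_n\pi_{\epsilon_n}.$$

For $V=2$ and $r=1$ this is the usual two-fold CV-TMLE that converges in one step. For $V=3$, the average of the two training folds gets weight $2$ and each single training fold gets weight $-1/2$. No higher order influence function is computed.

## 3 Asymptotics for the signed cross-validated TMLE

Let $\hat\eta$ be a fit on one piece. Put

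$$\bar\eta=E\hat\eta,\qquad \xi=\hat\eta-\bar\eta,\qquad b=\|\bar\eta-\eta_0\|_2,\qquad \Sigma=E[\xi\otimes\xi].$$

Note that $\|\xi\|_\infty\le1$. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$. Then $\operatorname{tr}\Sigma=E\|\xi\|_2^2$ and $\|\Sigma\|_{\rm HS}^2=E\langle\xi^1,\xi^2\rangle^2$. The quantity that replaces the mean squared error is

$$\kappa=b^2+\|\Sigma\|_{\rm HS}/N.$$

Fix constants $M\ge1$ and $s\ge0$, and let $M_j=(Mj^s)^j$.

**Definition 1.** *A map $u:\mathcal N\to L^2(P_0)$ is smooth of order $V$ if, for each $\eta\in\mathcal N$, there are symmetric $j$-linear maps $u^{[j]}(\eta)$, $1\le j<V$, from bounded functions to $L^2(P_0)$, such that the following hold for all bounded $h_1,\dots,h_j$ and all $h$ with $\eta+h\in\mathcal N$:*

- *(S0) $\|u(\eta)\|_{P_0}\le M$ and $\|u(\eta+h)-u(\eta)\|_{P_0}\le M\|h\|_2$;*
- *(S1) $\|u^{[j]}(\eta)[h_1,\dots,h_j]\|_{P_0}\le M_j\|h_1\|_2\prod_{i\ge2}\|h_i\|_\infty$;*
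- *(S2) $|P_0u^{[j]}(\eta)[h_1,\dots,h_j]|\le M_j\|h_1\|_2\|h_2\|_2\prod_{i\ge3}\|h_i\|_\infty$ for $j\ge2$;*
- *(S3) $P_0\big|u(\eta+h)-u(\eta)-\sum_{j=1}^{V-1}u^{[j]}(\eta)[h,\dots,h]\big|\le M_V\|h\|_V^V$.*

Section 3.1 gives a simple sufficient condition. Define

$$\theta=16MV^s/\sqrt r,\qquad \tau=\theta^V\,E\|\xi\|_V^V\le\theta^V.$$

For a symmetric $j$-linear map $A$ and a set $I$ of $j$ indices, $A[x_I]$ denotes its value at $(x_i)_{i\in I}$. The first lemma is the polarization formula. The second is where the Hilbert–Schmidt norm enters.

**Lemma 1.** *Let $L=V-1$, let $A$ be symmetric and $j$-linear with $1\le j\le L$, and let $\bar x_S$ be the average of $(x_i)_{i\in S}$. With $S$ ranging over the nonempty subsets of $\{1,\dots,L\}$, we have $\sum_Sw_S=1$ and*
$$\sum_Sw_S\,A[\bar x_S,\dots,\bar x_S]=\binom Lj^{-1}\sum_{|I|=j}A[x_I].$$

**Lemma 2.** *Let $X,X'$ be independent bounded random functions. Let $B$ be a bilinear form with $|B(x,x')|\le a\|x\|_2\|x'\|_2$. Then*
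$$E\,B(X,X')^2\le a^2\,\|E[X\otimes X]\|_{\rm HS}\,\|E[X'\otimes X']\|_{\rm HS}.$$

These yield an expansion of $\mathbb S_nu$ in which no fit is multiplied by itself. Let $\xi_v=\hat\eta_v-\bar\eta$, and for $1\le j<V$ put

$$T_j(u)=\binom Vj^{-1}\sum_{I\subset\{1,\dots,V\},\,|I|=j}P_0u^{[j]}(\bar\eta)[\xi_I],\qquad a_j=M_j\Big\{r^j\binom{V-1}j\Big\}^{-1/2}.$$

**Lemma 3.** *Let $u$ be smooth of order $V$ and let $\max(1,\theta^V)\le C_0$. There is a constant $C$, depending only on $M,s,C_0$, such that*

$$\sum_{j=i}^{V-1}\sqrt{j+1}\,a_j\le CN^{-i/2}\quad(i=1,2),\tag{1}$$

$$E\,T_j(u)^2\le(a_j/M_j)^2\,E\big\{P_0u^{[j]}(\bar\eta)[\xi^1,\dots,\xi^j]\big\}^2,\tag{2}$$

$$\sum_{j=2}^{V-1}E|T_j(u)|\le C\|\Sigma\|_{\rm HS}/N,\tag{3}$$

$$E\Big|\mathbb S_nu-P_nu(\bar\eta)-\sum_{j=1}^{V-1}T_j(u)\Big|\le C\sqrt{\frac{\operatorname{tr}\Sigma}{nN}}+\tau,\tag{4}$$

$$E|\mathbb S_nu-P_0u(\eta_0)|\le C(\sqrt\kappa+n^{-1/2}+\tau).\tag{5}$$

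In the following theorem the learner, $V$ and $r$ may depend on $n$, while $M,M',s$ do not.

**Theorem 1.** *Assume the following.*

*A1: The functions $f_\epsilon(\eta)(o)$ and $d_\epsilon(\eta)(o)$ are twice continuously differentiable in $\epsilon$, with derivatives bounded in $(\epsilon,o)$ for each $\eta$. For each $\epsilon$ and $a=0,1,2$, the maps $\partial_\epsilon^af_\epsilon$ and $\partial_\epsilon^ad_\epsilon$ are smooth of order $V$.*

*A2: For all $\eta\in\mathcal N$, $|\epsilon|\le1$ and bounded $h$,*
$$|P_0f_\epsilon(\eta)-\psi_0|\le M'(\|\eta-\eta_0\|_2+|\epsilon|)^2,\qquad |P_0f_0^{[1]}(\eta)[h]|\le M'\|\eta-\eta_0\|_2\|h\|_2.$$

*A3: $-\epsilon\,P_0d_\epsilon(\eta_0)\ge\epsilon^2/M'$ for $|\epsilon|\le1$.*

*If $\theta^V$ is bounded and $\kappa+\tau\to0$, then the equation for $\epsilon_n$ has a solution with probability tending to one, and*

$$\hat\Psi-\psi_0=P_nD^*(P_0)+O_P\Big(\kappa+\tau+\sqrt{\frac{\operatorname{tr}\Sigma}{nN}}+\frac1n\Big).\tag{6}$$

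*In particular, $\hat\Psi$ is asymptotically linear with influence curve $D^*(P_0)$, and hence efficient, in each of the following cases.*

*(i) $V$ and $r$ are fixed, $\kappa=o(n^{-1/2})$, and $E\|\xi\|_V^V=o(n^{-1/2})$.*

*(ii) $V=\lceil\log n\rceil$ and $r=\lceil(16eMV^s)^2\rceil$, so that $N\asymp(\log n)^{1+2s}$, and $\kappa=o(n^{-1/2})$. Nothing else is required of the learner.*

**Proof of Theorem 1:**

Let $\rho=\sqrt\kappa+n^{-1/2}+\tau$, and define

$$Z_1(\epsilon)=\mathbb S_nd_\epsilon-P_0d_\epsilon(\eta_0),\qquad Z_2(\epsilon)=\mathbb S_n\partial_\epsilon f_\epsilon-P_0\partial_\epsilon f_\epsilon(\eta_0).$$

Both are continuously differentiable by A1, so $\sup|Z_i|\le\int_{-1}^1(|Z_i|+|Z_i'|)\,d\epsilon$. Applying (5) for each fixed $\epsilon$ gives $E\sup|Z_i|\le C\rho$.

By A3, $P_0d_{-1}(\eta_0)\ge1/M'$ and $P_0d_1(\eta_0)\le-1/M'$. Thus $\mathbb S_nd_\epsilon$ changes sign when $\sup|Z_1|<1/M'$, an event whose probability tends to one. At any root, A3 gives

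$$|\epsilon_n|\le M'|P_0d_{\epsilon_n}(\eta_0)|\le M'\sup|Z_1|=O_P(\rho).$$

On the same event $\hat\Psi=\mathbb S_nf_{\epsilon_n}$. Therefore, by A2,

$$\hat\Psi=\mathbb S_nf_0+\{P_0f_{\epsilon_n}(\eta_0)-\psi_0\}+\int_0^{\epsilon_n}Z_2(\epsilon)\,d\epsilon=\mathbb S_nf_0+O_P(\rho^2).$$

By (3) and (4),

$$\mathbb S_nf_0=P_nf_0(\bar\eta)+T_1(f_0)+O_P\Big(\kappa+\tau+\sqrt{\operatorname{tr}\Sigma/(nN)}\Big).$$

The term $T_1(f_0)$ is a linear functional of the average of $N$ independent copies of $\xi$. By A2 this functional has norm at most $M'b$. Hence

$$E\,T_1(f_0)^2\le M'^2b^2\|\Sigma\|_{\rm op}/N\le M'^2\kappa^2.$$

Finally, A2 and (S0) give

$$P_nf_0(\bar\eta)-P_nf_0(\eta_0)=\{P_0f_0(\bar\eta)-\psi_0\}+(P_n-P_0)\{f_0(\bar\eta)-f_0(\eta_0)\}=O_P(b^2+b/\sqrt n).$$

Since $b/\sqrt n\le b^2+1/n$ and $\rho^2=O(\kappa+\tau+1/n)$, this proves (6).

In case (i), $\theta$ is constant and $\tau=o(n^{-1/2})$. Also $\operatorname{tr}\Sigma\to0$ by Jensen's inequality. In case (ii), $\theta\le1/e$, so $\tau\le1/n$, while $\operatorname{tr}\Sigma\le1$ and $N\to\infty$. In both cases the remainder in (6) is $o_P(n^{-1/2})$. □

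### 3.1 Remarks about conditions of Theorem 1

**The condition on the learner.** Let $e_1,e_2$ be the errors of two independent fits, and let $\beta=\bar\eta-\eta_0$. Then

$$E\langle e_1,e_2\rangle^2=b^4+2\langle\beta,\Sigma\beta\rangle+\|\Sigma\|_{\rm HS}^2\ge\kappa^2/2.$$

So $E\langle e_1,e_2\rangle^2=o(1/n)$ suffices in (ii). The classical condition $E\|\hat\eta-\eta_0\|_2^2=o(n^{-1/2})$ implies all the conditions in (i), for every $V$. These quantities refer to the learner at sample size $n/N$, which is a constant fraction of $n$ in (i) and a polylogarithmic fraction in (ii).

**The conditions on the parameter.** A1–A3 do not involve the learner. A2 says that the remainder is of second order, and A3 says that the fluctuation is nondegenerate. A1 is the additional assumption relative to Zheng and van der Laan (2010), and is checked as follows.

Call $\varphi$ *Gevrey of index $s$* if $\|\nabla^j\varphi\|\le C^{j+1}(j!)^{1+s}$ for all $j\ge0$. Index $0$ means analytic. These classes are closed under differentiation, products and composition, and they contain cutoff functions when $s>0$ (Rodino, 1993). Suppose that $u(\eta)(O)=\varphi(O,\eta(W))$, where $W\sim\mu$ is a component of $O$. Suppose also that $\varphi(o,\cdot)$ is Gevrey of index $s$ on $K$, uniformly in $o$. Take $u^{[j]}=\nabla^j\varphi/j!$. Taylor's theorem and the Cauchy–Schwarz inequality then give (S0)–(S3) for every $V$, with one $M$. For case (i), $V$ bounded derivatives are enough.

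**Inference and computation.** The bound (6) is uniform over distributions and learners that satisfy the assumptions with the same constants. To estimate the variance, evaluate $f_0(\hat\eta_S)$ on each fold, with $S$ the set of all other folds, and take the sample variance of the $n$ values. By (S0), their mean squared distance from the values of $f_0(\eta_0)$ is at most $M^2(b^2+2\operatorname{tr}\Sigma/N)$. This tends to zero in both cases, so the estimator is consistent and Wald intervals are valid when $P_0D^*(P_0)^2>0$. In case (ii), $\mathbb S_n$ has fewer than $V2^{V-1}=o(n)$ terms.

## 4 Application of Theorem 1 in nonparametric models

Throughout this section $\mu$ is the distribution of the covariates $W$. We take $V$ and $r$ as in Theorem 1(ii), with $M$ large enough for the maps considered.

### 4.1 The additive causal effect

Let $O=(W,A,Y)$ with $A$ binary and $Y\in[0,1]$. The additive effect is a difference of two treatment specific means, which we estimate separately. It is therefore enough to consider $\psi_0=E\,Q_0(W)$, where $Q_0(W)=E(Y\mid A=1,W)$.

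Assume that $g_0(W)=P_0(A=1\mid W)\ge c$ for a known $c>0$. Fix $s>0$ and a Gevrey function $\lambda$ of index $s$ on $[0,1]$ with $\lambda(t)=1/t$ for $t\ge c$. If $\hat g\ge c$ always, we may instead work on $[c,1]$ with $s=0$. The squared error loss leads to

$$\pi_\epsilon=Q+\epsilon\lambda(g),\qquad d_\epsilon=A\lambda(g)\{Y-Q-\epsilon\lambda(g)\}.$$

The learners $\hat Q,\hat g$ take values in $[0,1]$ and may be trained on the same piece. Let $\kappa_Q,\kappa_g$ be their values of $\kappa$. The next theorem shows that the product structure of the remainder is preserved.

**Theorem 2.** *If $\kappa_Q+\kappa_g\to0$, then*
$$\hat\Psi-\psi_0=P_nD^*(P_0)+O_P(\sqrt{\kappa_Q\kappa_g})+o_P(n^{-1/2}).$$

**Proof of Theorem 2:**

All maps below are smooth of order $V$ by Section 3.1, and $\tau\le1/n$. Write $\beta_Q,\beta_g$ for the bias functions and $b_Q,b_g$ for their norms. Write $h_Q,h_g$ for the Hilbert–Schmidt norms of the two covariance operators. With $\gamma(g)=1-g_0\lambda(g)$,

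$$P_0f_0(\eta)-\psi_0=\int(Q-Q_0)\,\gamma(g)\,d\mu.$$

Put $\gamma_j=\gamma^{(j)}(\bar g)/j!$. Then $|\gamma_0|\le M|\beta_g|$, and $|\gamma_j|\le M_j$ for $j\ge1$. In particular $|P_0f_0(\bar\eta)-\psi_0|\le Mb_Qb_g$. Differentiating gives

$$P_0f_0^{[j]}(\bar\eta)[\xi^1,\dots,\xi^j]=\int\beta_Q\gamma_j\prod_{i}\xi^i_g\,d\mu+\frac1j\sum_{i}\int\xi^i_Q\gamma_{j-1}\prod_{i'\ne i}\xi^{i'}_g\,d\mu.$$

In each integral, select the $Q$ factor and one $g$ factor, using $\gamma_0$ as the $g$ factor in the second term when $j=1$. Condition on the other factors and apply Lemma 2. The root mean square of the display is then at most

$$M_j\Big\{b_Q\sqrt{h_g}+1_{\{j=1\}}b_g\sqrt{h_Q}+1_{\{j\ge2\}}\sqrt{h_Qh_g}\Big\}.$$

By (1) and (2), $\sum_jE|T_j(f_0)|\le C\sqrt{\kappa_Q\kappa_g}$. Since $b_Q+b_g\to0$, (4) and (S0) now give

$$\mathbb S_nf_0-\psi_0=P_nD^*(P_0)+O_P(\sqrt{\kappa_Q\kappa_g})+o_P(n^{-1/2}).\tag{7}$$

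The equation for $\epsilon$ is linear. Its root is $(\mathbb S_nf_0-\mathbb S_n\pi_0)/\mathbb S_n[A\lambda(g)^2]$. By (5) for the learner $\hat g$, the denominator tends in probability to $E[1/g_0]\ge1$. By (7), and (5) for the learner $\hat Q$, the numerator is $O_P(\sqrt{\kappa_Q}+n^{-1/2})$. With probability tending to one the root is thus $\epsilon_n$, and

$$\hat\Psi=\mathbb S_nf_0+\epsilon_n\,\mathbb S_n[\lambda(g)-A\lambda(g)^2].$$

The function in brackets has mean zero at $g_0$. By (5), the last factor is $O_P(\sqrt{\kappa_g}+n^{-1/2})$. The product is $O_P(\sqrt{\kappa_Q\kappa_g})+o_P(n^{-1/2})$, and (7) completes the proof. □

### 4.2 Nonlinear functionals of a regression

Let $O=(W,Z)$ with $Z\in K$. Let $\eta_0(W)=E(Z\mid W)$ and $\psi_0=E\,\phi(\eta_0(W))$. Examples are the conditional entropy of a discrete outcome and, with $Z=(A,AY,(1-A)Y)$, the moments of the conditional treatment effect. If $\phi$ has singularities from which $\eta_0$ is known to be bounded away, we first multiply $\phi$ by a Gevrey cutoff. In general these parameters have no bilinear remainder.

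With $H=\nabla\phi$, the canonical gradient is $\phi(\eta_0)+H(\eta_0)^\top(Z-\eta_0)-\psi_0$. For a constant $c>0$, take

$$\pi_\epsilon=\phi(\eta+c\epsilon H(\eta)),\qquad d_\epsilon=H(\eta)^\top\{Z-\eta-c\epsilon H(\eta)\}.$$

**Theorem 3.** *Let $\phi$ be Gevrey of index $s$ on a neighborhood of $K$, and let $c$ be small enough that the fluctuation stays in a compact subset of that neighborhood. If $E|H(\eta_0(W))|^2>0$, then A1–A3 hold for every $V$, with constants free of $V$. Hence $\hat\Psi$ is efficient whenever $\kappa=o(n^{-1/2})$.*

**Proof of Theorem 3:**

A1 follows from Section 3.1. A3 follows from $P_0d_\epsilon(\eta_0)=-c\epsilon E|H(\eta_0)|^2$. For A2, write $P_0f_\epsilon(\eta)-\psi_0=\int\Gamma(\eta,\epsilon;\eta_0)\,d\mu$, where

$$\Gamma(t,\epsilon;t_0)=\phi(t+c\epsilon H(t))+H(t)^\top\{t_0-t-c\epsilon H(t)\}-\phi(t_0).$$

This function and its gradient in $(t,\epsilon)$ vanish at $(t_0,0)$, and its second derivatives are bounded. Both inequalities in A2 follow. □

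### 4.3 Discussion of conditions of Theorems 2 and 3

We now bound $\kappa$ for two learners of a regression $\eta_0=E(Z\mid W)$.

An *honest tree*, in the sense of Wager and Athey (2018), sets aside $m'=\lfloor m/2\rfloor$ observations. It uses the others to partition the covariate space into at most $\ell$ cells, by any algorithm. On each cell it predicts the average of the set-aside responses, or a fixed point of $K$ if there are none. An *honest forest* averages identically distributed honest trees. Let $p_c$ be the probability of cell $c$, and let $\Pi\eta_0$ be the conditional mean of $Z$ given the cell.

**Lemma 4.** *(a) For an honest forest, on any covariate space,*
$$\kappa\le2a^2+\frac{8\sqrt\ell}n,\qquad a^2=E\|\Pi\eta_0-\eta_0\|_2^2+E\sum_cp_c(1-p_c)^{m'}.$$

*(b) Let $W\in\mathbb R^p$ have a Lebesgue density, and let $W_{(1)}$ be the nearest neighbor of $W$ among $m$ independent copies. For the one nearest neighbor rule,*
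$$\kappa\le2a^2+\frac{C_p}{\sqrt{nN}},\qquad a^2=E|\eta_0(W_{(1)})-\eta_0(W)|^2.$$

In both cases only an approximation error remains. For a forest with $\ell=o(n)$ leaves per tree, Theorem 3 gives efficiency as soon as $a=o(n^{-1/4})$. The usual analysis also pays for the variance, which is of order $\ell/n$ for a single tree, and so needs $\ell=o(\sqrt n)$.

The nearest neighbor rule is inconsistent whenever $Z$ is noisy, yet it too gives an efficient estimator when $a=o(n^{-1/4})$. For example, let $\eta_0$ be Lipschitz and let $W\in\mathbb R^3$ be bounded. Then $E|W_{(1)}-W|^2=O(m^{-2/3})$ (Györfi et al., 2002, Lemma 6.4), so the condition holds. Over this class the best uniform mean squared error is of order $n^{-2/5}$ (Stone, 1982), so no learner meets the classical condition uniformly. For quadratic $\phi$, root-$n$ estimation by nearest neighbors in this setting is known (Devroye et al., 2018).

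## 5 A lower bound for procedures based on N fits.

We extend the structure-agnostic formulation of Balakrishnan et al. (2023) from one fit to several. Let $W$ be uniform on $[0,1]$, let $Z$ be binary, and let $\psi_0=\int_0^1\phi(\eta_0(w))\,dw$. A *procedure* is any function $T$ of the $n$ observations and the $N$ fitted functions. It has no other access to the learner.

Let $\mathcal P(b,h)$ be the set of pairs consisting of a regression $\eta_0$ and a $[0,1]$-valued learner with $\|\bar\eta-\eta_0\|_2\le b$ and $\|\Sigma\|_{\rm HS}\le h$. Let $\mathsf E_j(\phi)$ be the error of best uniform approximation of $\phi$ on $[0,1]$ by polynomials of degree at most $j$.

**Theorem 4.** *Let $\phi\in C^2[0,1]$ be non-affine and let $\alpha>0$. There are $c>0$ and $n_0$, depending only on $\phi$ and $\alpha$, with the following property. If $n\ge n_0$, $N\ge1$, $1/n\le b\le1$ and $0<h\sqrt N\le n^{-\alpha}$, then*

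$$\inf_T\ \sup_{\mathcal P(b,h)}\Pr\Big(|T-\psi_0|\ge c\Big\{b^2+\frac hN+\mathsf E_{N+1}(\phi)\Big\}\Big)\ge\frac14.$$

**Proof of Theorem 4:**

It suffices to treat each of the three terms separately. Our learners are randomized and ignore their data. Cut $[0,1]$ into $J$ equal cells indexed by $k$. For given $n$ and $N$ we take $J$ as large as needed. The $W_i$ then lie in distinct cells, except with probability at most $n^2/J$. Fix $t_0\in(0,1)$ with $\phi''(t_0)\ne0$.

*The bias term.* This is the usual random sign argument. The learner returns the constant $t_0$. Under the first prior, $\eta_0\equiv t_0$. Under the second, $\eta_0=t_0\pm c_1b$ with independent fair signs on the cells, for a small constant $c_1$.

When the $W_i$ lie in distinct cells, the data have the same law under both priors. As $J\to\infty$, $\psi_0$ concentrates at two values whose distance is at least a constant times $b^2$. Under one of the priors, $T$ therefore errs by a third of that distance with probability at least $1/2-o(1)$.

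*The approximation term.* We match moments, following Lepski et al. (1999). Suppose $\mathsf E_{N+1}(\phi)>0$. By the Hahn–Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $N+1$ and with $\int\phi\,d(\nu_1-\nu_0)=2\mathsf E_{N+1}(\phi)$.

Under prior $i$, the values $u_k$ of $\eta_0$ on the cells are independent draws from $\nu_i$. The learner returns independent Bernoulli$(u_k)$ values on the cells. It is unbiased, and $\|\Sigma\|_{\rm HS}\le J^{-1/2}\le h$.

When the $W_i$ lie in distinct cells, each cell contributes at most $N+1$ Bernoulli$(u_k)$ variables. Their joint law depends only on the matched moments. Since $\psi_0$ concentrates at $\int\phi\,d\nu_i$, we conclude as before.

*The Hilbert–Schmidt term.* We may assume $h/N\ge n^{-2}$, since otherwise $b^2$ dominates. Let $\sigma^2=h/(2\sqrt{2N})$, so that $2N\sigma^2\le n^{-\alpha}$. Let $\chi$ be the projection of $\mathbb R$ onto $[0,1]$. Draw independent vectors $G_1,\dots,G_J\sim\mathrm N(0,I_{2N})$ and $\vartheta\sim\mathrm N(0,\sigma^2I_{2N})$. On cell $k$, set

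$$\eta_0=\chi(t_0+G_k^\top\vartheta),\qquad \hat\eta=\chi\{t_0+G_k^\top(\vartheta+\sigma\zeta)\},$$

where $\zeta\sim\mathrm N(0,I_{2N})$ is drawn afresh for each fit.

We first check that this pair lies in $\mathcal P(b,h)$ with prior probability $1-o(1)$. Let $\Delta(x)=\operatorname{dist}(t_0+x,[0,1])$. This function is convex, and $\Delta(x)\le C_p|x|^p$ for every $p\ge1$. For $x=G_k^\top\vartheta$ and for $x=G_k^\top(\vartheta+\sigma\zeta)$, we have $E|x|^{2p}\le C_p'(N\sigma^2)^p$. Taking $p$ large gives, for large $n$,

$$E\,\Delta(x)^2\le n^{-10}.\tag{8}$$

Without $\chi$ the learner would be unbiased. So the prior mean of its squared bias is at most $4n^{-10}$, and the bias constraint holds with probability $1-o(1)$.

Let $\hat\Gamma=J^{-1}\sum_kG_kG_k^\top$, which tends to the identity as $J\to\infty$. Since $\chi$ is 1-Lipschitz, the Gaussian Poincaré inequality in $\zeta$ gives $\operatorname{tr}\Sigma\le\sigma^2\operatorname{tr}\hat\Gamma$ and $\|\Sigma\|_{\rm op}\le\sigma^2\|\hat\Gamma\|_{\rm op}$. Hence

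$$\|\Sigma\|_{\rm HS}^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma\le(1+o_P(1))\,2N\sigma^4=(1+o_P(1))\,h^2/4.$$

Now reveal additional information $\mathcal I$. It consists of the vectors $\vartheta_v=\vartheta+\sigma\zeta_v$, $v\le N$, and the projections $\vartheta^\parallel$ and $G_k^\parallel$ of $\vartheta$ and of all the $G_k$ onto their span. It determines the $N$ fits.

Given $\vartheta_1,\dots,\vartheta_N$, the vector $\vartheta$ is normal with mean in their span and covariance $\sigma^2I/(N+1)$. Consequently $\varrho=|\vartheta-\vartheta^\parallel|^2$ is independent of $\mathcal I$ and is distributed as $\sigma^2/(N+1)$ times a chi-squared variable with $N$ degrees of freedom.

Given $(\mathcal I,\vartheta)$, we have $G_k^\top\vartheta=m_k+\sqrt\varrho\,U_k$. Here $m_k=(G_k^\parallel)^\top\vartheta^\parallel$ is determined by $\mathcal I$, and the $U_k$ are independent standard normals. So, when the $W_i$ lie in distinct cells, the $Z_i$ are conditionally independent Bernoulli variables with means $E_U\chi(t_0+m_k+\sqrt\varrho\,U)$. By convexity of $\Delta$,

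$$\big|E_U\chi(t_0+m_k+\sqrt\varrho\,U)-\chi(t_0+m_k)\big|\le2E_U\Delta(m_k+\sqrt\varrho\,U).$$

Replace the $Z_i$ by conditionally independent Bernoulli variables with means $\chi(t_0+m_k)$. By (8), this changes the joint law of $\mathcal I$, $\vartheta$ and the data by at most $2n^{-4}+n^2/J$ in total variation. Under the modified law, $\varrho$ is independent of $(\mathcal I,T)$.

Extend $\phi$ to $\mathbb R$ with bounded continuous first and second derivatives, and let $\Phi(y)=E\phi(t_0+\sqrt y\,U)$. By (8) and the law of large numbers in $J$, we have $|\psi_0-\Phi(|\vartheta|^2)|\le n^{-3}$ with probability $1-o(1)$. Moreover $\Phi'(y)=\frac12E\phi''(t_0+\sqrt y\,U)$. Hence $|\Phi'|\ge c_2>0$ on some interval $[0,y_0]$, which contains $|\vartheta|^2=|\vartheta^\parallel|^2+\varrho$ with probability $1-o(1)$.

Given $(\mathcal I,T)$, the event

$$\big\{|T-\Phi(|\vartheta|^2)|\le2ch/N,\ \ |\vartheta|^2\le y_0\big\}$$

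confines the chi-squared variable to an interval of length at most $23c\sqrt N/c_2$. The chi-squared density is at most $C/\sqrt N$ for $N\ge2$, and the law is continuous for $N=1$. So for small $c$ this event has probability at most $1/2$ under the modified law, uniformly in $N$. Since $n^{-3}\le ch/N$ for large $n$, we get $|T-\psi_0|\ge ch/N$ with probability at least $1/2-o(1)$ under the prior. Some member of $\mathcal P(b,h)$ therefore has error probability at least $1/4$. □

For a concrete comparison, take $\phi(t)=1/(1+t)$. The $j$th difference of $\phi$ at $0$ with step $1/j$ has modulus at least $j^{-j}j!\,2^{-j-1}$. It is also at most $2^j\mathsf E_{j-1}(\phi)$. Hence

$$\mathsf E_{N+1}(\phi)\ge\tfrac12(4e)^{-N-2}.$$

On the other hand, Theorem 3 applies with $s=0$, uniformly in $\eta_0$. With $r$ a large constant, (6) holds with $\tau\le e^{-N/r}$. Thus, in the range of Theorem 4 and apart from the sampling error $n^{-1/2}$, the minimax error is of order

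$$b^2+h/N+e^{-\Theta(N)}.$$

With $N=o(\log n)$ fits, root-$n$ consistency is impossible, however small $b\ge1/n$ and $h>0$ are.

## 6 Concluding remarks.

For smooth parameters, efficiency of cross-validated targeting does not require an accurate initial estimator. With signed weights it requires only that independent fits make nearly orthogonal errors. Theorem 4 shows that this condition, and the logarithmic number of fits, cannot be improved by a procedure that sees the learner only through those fits.

Some limits should be noted. We strengthen the efficiency conclusion of Zheng and van der Laan (2010), and do not revisit their result for an initial estimator with a misspecified limit. A signed average can leave the range of $\Psi$, although projecting it onto an interval containing $\psi_0$ can only reduce the error. Finally, the constants in Theorem 1(ii) are large, so small $V$, as in (i), is the natural choice at moderate sample sizes.

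## 7 Appendix

**Proof of Lemma 1:** The total weight of the subsets of size $l$ is

$$\frac{(-1)^{L-l}l^L}{l!(L-l)!}=\prod_{i\le L,\ i\ne l}\frac{0-1/i}{1/l-1/i}.$$

These are the Lagrange weights that evaluate at $0$ a polynomial of degree less than $L$ from its values at $1,1/2,\dots,1/L$. In particular they sum to one.

Write $(l)_a=l(l-1)\cdots(l-a+1)$. The average of $A[\bar x_S,\dots,\bar x_S]$ over subsets of size $l$ is

$$\sum_{i_1,\dots,i_j}\frac{(l)_a}{l^j\,(L)_a}\,A[x_{i_1},\dots,x_{i_j}],$$

where $a$ is the number of distinct indices among $i_1,\dots,i_j$. The ratio $(l)_a/l^j$ is a polynomial in $1/l$ of degree at most $j-1$. Its constant term is $1$ if $a=j$ and $0$ otherwise. Only tuples of distinct indices survive, each with coefficient $1/(L)_j$. □

**Proof of Lemma 2:** Write $B(x,x')=\langle x,Ax'\rangle$ with $\|A\|_{\rm op}\le a$. Let $\Gamma,\Gamma'$ be the two second moment operators. By independence,

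$$E\,B(X,X')^2=\operatorname{tr}(\Gamma A\Gamma'A^*)\le\|\Gamma A\|_{\rm HS}\|\Gamma'A^*\|_{\rm HS}\le a^2\|\Gamma\|_{\rm HS}\|\Gamma'\|_{\rm HS}.\qquad\square$$

**Proof of Lemma 3:** Let $L=V-1$, so that $rL\ge N/2$. All $u^{[j]}$ are evaluated at $\bar\eta$, which lies in $\mathcal N$.

*Proof of (1).* Since $\binom Lj\ge(L/j)^j$, we have $a_j\le x_j^j$, where

$$x_j=Mj^{s+1/2}(rL)^{-1/2}\le\theta/16.$$

Thus $a_j\le C_0\,16^{i-j}x_j^i$ for $j\ge i$. Summing a geometric series with polynomial coefficients gives (1).

*Proofs of (2) and (3).* By (S1) and symmetry, $u^{[j]}$ is $L^2$-continuous in each argument. Its expectation over any one independent mean zero argument is therefore zero. Expand each $\xi_v$ as the average of $r$ single-piece errors. This writes $T_j(u)$ as an average of $r^j\binom Vj$ terms, each distributed as $P_0u^{[j]}[\xi^1,\dots,\xi^j]$. Distinct terms are uncorrelated, because some piece occurs in one and not in the other. This gives (2).

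For $j\ge2$, condition on $\xi^3,\dots,\xi^j$, whose supremum norms are at most one. By (S2) and Lemma 2, the expectation on the right of (2) is at most $M_j^2\|\Sigma\|_{\rm HS}^2$. Now (1) with $i=2$ gives (3).

*Proof of (4).* Let $\bar\xi_S=\hat\eta_S-\bar\eta$, and expand $u(\bar\eta+\bar\xi_S)$ as in (S3). Lemma 1, applied for each validation fold, gives

$$\mathbb S_nu=P_nu(\bar\eta)+\sum_{j=1}^L\{T_j(u)+T_j'\}+\mathrm{Rem}.$$

Here $\mathrm{Rem}$ collects the Taylor remainders, and

$$T_j'=\binom V{j+1}^{-1}\sum_{|I|=j+1}H_I,\qquad H_I=\frac1{j+1}\sum_{v\in I}(P^1_v-P_0)\,u^{[j]}[\xi_{I\setminus\{v\}}].$$

Integrating $H_I$ over any one fold in $I$, together with the randomization used on that fold, gives zero. Hence the $H_I$ are uncorrelated. Fold $v$ has $n/V$ observations and is independent of $\xi_{I\setminus\{v\}}$. By (S1) and the expansion into pieces,

$$E\,H_I^2\le\frac Vn\,E\|u^{[j]}[\xi_1,\dots,\xi_j]\|_{P_0}^2\le\frac Vn\,r^{-j}M_j^2\operatorname{tr}\Sigma.$$

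Since $(j+1)\binom V{j+1}=V\binom Lj$, we obtain $E\,T_j'^2\le(j+1)a_j^2\operatorname{tr}\Sigma/n$. By (1) with $i=1$,

$$\sum_jE|T_j'|\le C\sqrt{\operatorname{tr}\Sigma/(nN)}.$$

It remains to bound $\mathrm{Rem}$. Let $X_1,\dots,X_t$ be i.i.d. mean zero vectors and let $p\ge2$. Symmetrization, Khintchine's inequality and Jensen's inequality give

$$E\Big|\frac1t\sum_iX_i\Big|^p\le\frac{2^pp^{p/2}}{t^p}\,E\Big(\sum_i|X_i|^2\Big)^{p/2}\le\Big(\frac{4p}t\Big)^{p/2}E|X_1|^p.$$

Apply this at each point of $\mathcal X$, with $p=V$ and $t=r|S|$. The validation fold is independent of $\bar\xi_S$, so (S3) yields

$$E|\mathrm{Rem}|\le M_V\,E\|\xi\|_V^V\sum_{l=1}^L\binom Ll\frac{l^L}{L!}\Big(\frac{4V}{rl}\Big)^{V/2}.$$

Now $l^{L-V/2}\le L^{L-V/2}$, $L^L/L!\le e^L$ and $V\le2L$. The sum is therefore at most $(2e)^L(8/r)^{V/2}\le(16/\sqrt r)^V$. Hence $E|\mathrm{Rem}|\le\tau$, which proves (4).

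*Proof of (5).* By (S0), $E|P_nu(\bar\eta)-P_0u(\eta_0)|\le M(n^{-1/2}+b)$. By (S1), $E\,T_1(u)^2\le M^2\|\Sigma\|_{\rm op}/N\le M^2\kappa$. Combine these with (3) and (4), using $\|\Sigma\|_{\rm HS}\le\operatorname{tr}\Sigma\le1$. □

**Proof of Lemma 4:** Suppose that $\hat\eta-\eta_0=e+\zeta$, with $E\|e\|_2^2\le a^2$ and $E\zeta=0$. Then $b\le a$, and in the order of positive operators

$$\Sigma\preceq2E[e\otimes e]+2E[\zeta\otimes\zeta].$$

On positive operators, the Hilbert–Schmidt norm is monotone and is at most the trace. Since $N\ge2$,

$$\kappa\le2a^2+2\|E[\zeta\otimes\zeta]\|_{\rm HS}/N.\tag{9}$$

(a) Consider one tree, and let $n_c$ be the number of set-aside observations in cell $c$. On cell $c$, let $\zeta$ be their average response minus $\Pi\eta_0$ if $n_c>0$, and zero otherwise. Then $e=\Pi\eta_0-\eta_0$ on occupied cells and $|e|\le1$ on empty cells. So $E\|e\|_2^2\le a^2$.

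Given the partition and the cell memberships, the values of $\zeta$ on distinct cells are independent with mean zero. Given the partition, its second moment operator is thus block diagonal. Each block has trace at most

$$p_c\,E\frac{1\{n_c>0\}}{n_c}\le2p_c\,E\frac1{n_c+1}\le\frac2{m'+1}\le\frac4m.$$

Its Hilbert–Schmidt norm is at most $4\sqrt\ell/m$. Averaging over partitions preserves this bound. So does averaging over trees, because the second moment operator of an average is dominated by the average of the second moment operators. Now apply (9).

(b) Let $\zeta=Z_i-\eta_0(W_i)$ on the Voronoi cell of $W_i$, and let $p_i$ be the probability of that cell. Then $E\|e\|_2^2=a^2$. Given the $W_i$, the second moment operator of $\zeta$ is block diagonal, with block traces at most $p_i$. Hence

$$\|E[\zeta\otimes\zeta]\|_{\rm HS}^2\le E\sum_ip_i^2=m\Pr(W_1\text{ is the nearest neighbor of both }W'\text{ and }W''),$$

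where $W',W''$ are two further independent copies of $W$.

On this event, $W_1$ is among the two nearest neighbors of both $W'$ and $W''$ in the pooled sample of size $m+2$. Ties have probability zero. A point is therefore among the two nearest neighbors of at most $2\gamma_p$ others, where $\gamma_p$ depends only on the dimension (Györfi et al., 2002, Corollary 6.1). By exchangeability of the other $m+1$ points, the probability is at most $4\gamma_p^2/\{m(m+1)\}$. Thus $\|E[\zeta\otimes\zeta]\|_{\rm HS}\le2\gamma_p/\sqrt m$, and (9) completes the proof. □
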